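\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A bounded-regret approach to dynamic effects in synthetic control with interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an intervention spills over to unknown donors, protecting a synthetic control against them might be expected to cost accuracy at every date. We show that the total cost can be bounded. Consider a factor model with known loadings and error variances in which $s$ of $N$ donors are affected, a quantitative majority condition holds, and the valid donors have independent sub-Gaussian errors. We estimate the counterfactual path in real time. With probability $1-\delta$, at all horizons simultaneously, the cumulative squared error exceeds that of the oracle that knows the valid donors by $O\{(s+\log(1/\delta))/N\}$. The guarantee holds for every $N$ and requires no smoothness or separation of the effects. Spillovers may be unbounded and may react to the past, but not to the current errors of the valid donors. With bounded factors, estimating the loadings and variances at the usual rates adds a term proportional to the ratio of post- to pre-intervention length. The order of the bound is optimal when a fixed fraction of donors is affected. In contrast, the worst-case cost grows at least linearly in the horizon for any fixed rule applied date by date, and for every estimator if spillovers may react to the current errors of the valid donors.
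\end{abstract}

\section{Introduction}

The synthetic control method \citep{abadie} predicts the untreated outcomes of a treated unit by a weighted combination of donors. Its main output is the path of gaps between observed and predicted outcomes, which shows when a policy begins to act and whether its effect lasts. If the policy also reaches some donors, their responses enter these gaps. Existing corrections specify the spillover structure or the affected units \citep{cao,distefano}, or partially identify a scalar effect under restrictions supplied by the analyst \citep{wei}.

\citet{he} observed that in a factor model the affected donors are outliers in a regression of outcomes on loadings. They use this to estimate time-averaged effects without naming the valid donors. The path of effects is harder, and their supplement treats it in two cases. With a fixed number of units, the mean outcome path must be consistently estimable, which calls for smoothness in time. With many units, a robust regression is run at each date, and the fraction of strongly affected donors must vanish. A basic question remains: how much accuracy along the path is lost because the valid donors are unknown?

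Screening donors individually does not settle the question. Over $T$ dates, a spillover path of squared length $T^{1/2}$ is comparable to the sampling fluctuation of one donor's residual sum of squares. If a third of $N$ equally weighted donors share that path, it contributes order $T^{1/2}$ to the cumulative squared error. An oracle using only valid donors incurs order $T/N$, which is smaller until $T$ is of order $N^2$.

In this paper we show that the loss is a one-time cost. Suppose that loadings and variances are known, the valid donors form a well-conditioned majority, and their errors are independent, sub-Gaussian, and independent of the past and of the current outcomes of the $s$ affected donors. We construct a synthetic control that uses only the data available at each date. With probability $1-\delta$, for all $T$,
\[
\sum_{t\le T}(\text{our error at }t)^2\;\le\;\sum_{t\le T}(\text{oracle's error at }t)^2+C\,\frac{s+\log(1/\delta)}{N}.
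\]
The oracle's loss has coefficient exactly one, and the remainder does not involve $T$. Since the oracle incurs order $1/N$ per date, each affected donor costs a bounded number of dates' worth of error. One procedure covers fixed and large $N$. Theorem~\ref{thm:main} also accounts for first-stage estimation error. Theorem~\ref{thm:lower} shows that the remainder has the right order when $s/N$ is fixed, and that neither pooling across dates nor the restriction on contemporaneous dependence can be dropped.

Several results in other settings are related. For one date and a Gaussian location model, \citet{kotekal} show that a fixed fraction of mean shifts permits consistency only at a logarithmic rate. \citet{kane} estimate a mean path online from sensors of which a small fraction are malicious, with error within a factor $O(\log T)$ of the offline robust rate. Their adversary sees the clean data, and against such an adversary bounded regret is impossible by Theorem~\ref{thm:lower}(iii). \citet{leung} obtain oracle inequalities with coefficient one by mixing least squares fits, but for retrospective estimation of the mean of the observed Gaussian data rather than a counterfactual. \citet{chen} analyzes synthetic control as online regression, using the treated unit's untreated outcomes as feedback. After the intervention that feedback is unavailable, so our procedure never observes its own loss.

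Section~\ref{sec:model} sets up the model, Section~\ref{sec:method} gives the estimator and its guarantee, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:disc} discusses limitations. Proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix $R$, $R_i$ is its $i$th row and $R_{\mathcal S}$ collects the rows in $\mathcal S$. For a symmetric matrix $G$, $G_+$ is obtained by replacing negative eigenvalues with zero.

\section{Factor model for dynamic effects with interference}\label{sec:model}

Unit $0$ is treated and units $1,\dots,N$ are donors. Post-intervention dates are $t=1,2,\dots$, up to a horizon $H\le\infty$. We condition throughout on the pre-intervention data. The observed outcomes are
\[
Y_{it}=Y_{it}(0)+\beta_{it},\qquad Y_{it}(0)=\lambda_i^\top f_t+m_{it}+\varepsilon_{it}.
\]
Here $f_t\in\mathbb R^r$ is an unobserved factor, $\lambda_i$ is the loading used by the analyst, and $m_{it}$ is the approximation error caused by estimating it. The direct effect is $\beta_{0t}$, and $\beta_{1t},\dots,\beta_{Nt}$ are interference effects. Let $Y_t=(Y_{1t},\dots,Y_{Nt})^\top$ and $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$. An unknown nonrandom set $\cC$ of donors is valid, in the sense that $\beta_{it}=0$ for all $i\in\cC$ and all $t$. The remaining donors form $\cB$, and $s=|\cB|$.

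\begin{assumption}[Errors of valid donors]\label{as:err}
There is a filtration $(\cG_t)$ such that $Y_1,\dots,Y_{t-1}$, $f_t$, $(m_{it})_{i}$ and $(Y_{it})_{i\in\cB}$ are $\cG_t$-measurable. The vector $(\varepsilon_{it})_{i\in\cC}$ is independent of $\cG_t$. Its coordinates are independent, with mean zero, variance $\sigma_i^2$, and $\E\exp(x\varepsilon_{it})\le\exp(K^2x^2/2)$ for all real $x$, where $K\ge1$.
\end{assumption}

\begin{assumption}[First-stage accuracy]\label{as:first}
For some $\rho\ge0$, almost surely, for every finite $T\le H$,
\[
\|(m_{it})_{i\in\cC,\,t\le T}\|^2\le\rho N,\qquad \sum_{t\le T}m_{0t}^2\le\rho,\qquad T\max_{i\in\cC}(\sigma_i^2-1)^2\le\rho N.
\]
\end{assumption}

Assumption~\ref{as:err} covers nonrandom factors and effects with independent sub-Gaussian errors. It also allows the affected donors to have heavy tails, to move together, and to respond to the history of the entire panel. The factors may trend or jump.

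Assumption~\ref{as:first} presumes that each donor has been divided by its estimated error standard deviation. With known loadings and variances it holds with $\rho=0$ and $H=\infty$. Suppose instead that they are estimated from $T_0$ earlier dates and that the factors are bounded. If the squared loading error is $O(1/T_0)$ for unit $0$ and on average over donors, and the squared relative variance errors are $O(N/T_0)$, then $\rho=O(H/T_0)$, by bounding the operator norm with the Frobenius norm. Factor analysis attains these rates in probability under standard conditions \citep{baili,he}.

Our target is the mean counterfactual $\mu_t=\lambda_0^\top f_t+m_{0t}$. An estimate $\hat\mu_t$ gives the effect estimate $\hat\beta_{0t}=Y_{0t}-\hat\mu_t$. The oracle uses the weights
\[
w^*_i=\mathbf 1(i\in\cC)\,\lambda_i^\top(\Lambda_\cC^\top\Lambda_\cC)^{-1}\lambda_0
\]
and reports $\mu_t^*=w^{*\top}Y_t$ and $\beta_{0t}^*=Y_{0t}-\mu_t^*$. These are the weights of \citet{he} after perfect selection. When $\rho=0$ they give the best linear unbiased estimator based on $\cC$. The regret of an estimator is
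\[
\Reg_T=\sum_{t\le T}\{(\hat\mu_t-\mu_t)^2-(\mu_t^*-\mu_t)^2\}.
\]

\section{Methodology for arbitrary $N$ and $T$}\label{sec:method}

\subsection{Identification}

\begin{assumption}[Well-conditioned majority]\label{as:maj}
We have $\|\lambda_i\|\le1$ for $0\le i\le N$. For an integer $k$ with $s\le k<N/2$ and a constant $\kappa\in(0,1]$, every set $\mathcal S$ of at least $N-2k$ donors satisfies $\Lambda_{\mathcal S}^\top\Lambda_{\mathcal S}\succeq\kappa NI_r$.
\end{assumption}

The bound on the loadings fixes the scale of the factors. For fixed $N$, some $\kappa>0$ exists whenever $N-2k\ge r$ and any $r$ donor loadings are linearly independent. For a common time effect, $\lambda_i\equiv1$, one can take $\kappa=1-2k/N$. A condition on sets of size $N-2k$ is needed. If $\Lambda_{\mathcal S}g=0$ and $\lambda_0^\top g\ne0$ for such a set, then $\Lambda g$ is a difference of two $k$-sparse vectors, and a factor shift along $g$ cannot be distinguished from interference.

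Our starting point is that expected regret depends on the unknowns only through $w^*$ and the distribution of the observed donors. Take $\rho=0$, and let $u$ be weights chosen before date $t$ with $\Lambda^\top u=\lambda_0$. Under Assumption~\ref{as:err},
\begin{equation}\label{eq:id}
\E\{(u^\top Y_t-\mu_t)^2-(\mu_t^*-\mu_t)^2\mid\cG_t\}
=\E\{(u^\top Y_t-w^{*\top}Y_t)^2\mid\cG_t\}+2(u-w^*)^\top w^*.
\end{equation}
This is an unbiased risk identity of the kind used by \citet{mallows} and \citet{claeskens}. It lets us keep a regret account for every candidate value of $w^*$, and we follow the candidate with the largest penalized account.

The usefulness of this rule depends on the curvature of the account in $w^*$. The first term in \eqref{eq:id} contributes the Gram matrix of the donors, whose noise part is about $tI$ after $t$ dates. The second contributes $-2tI$. Accumulated noise is therefore more than offset, and only eigenvalues well above $t$ require a penalty. We show that, on the valid donors, this excess is of order $N+\log t$. A fixed penalty then suffices at every horizon.

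\subsection{Estimation}

Put $M=2/(\kappa N)$ and $w^0=\Lambda(\Lambda^\top\Lambda)^{-1}\lambda_0$. All coordinates of $w^0$ and $w^*$ are at most $M/2$ in absolute value. We attach an inclusion level $p_i$ to each weight and work on
\[
\mathcal Z=\{z=(w,p):\ \Lambda^\top w=\lambda_0,\ |w_i|\le Mp_i,\ 0\le p_i\le1\}.
\]
This set contains $z^0=(w^0,\mathbf 1)$ and $z^*=(w^*,\mathbf 1_\cC)$. With $z_i^\pm=(p_i\pm w_i/M)/2$, define
\[
\KL(z,\bar z)=\sum_{i,\pm}\{z_i^\pm\log(z_i^\pm/\bar z_i^\pm)-z_i^\pm+\bar z_i^\pm\},
\]
with the usual conventions at zero. For a matrix or vector $R$ with $N$ rows, define the compact convex set
\[
\cH(R,\nu)=\{z\in\mathcal Z:\ R^\top\diag(p)R\preceq\nu I,\ \ p_i=0\text{ whenever }\|R_i\|^2>\nu\}.
\]
Let $\Res(Z,\nu)=Z-\Lambda\hat F$ be the residual from the robust regression of $Z$ on $\Lambda$ specified in Section~\ref{sec:rr} of the Supplementary Material. Finally, for $\delta\in(0,1/2)$ and constants $A,A'$, set
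\[
n=N(1+\rho)+\log(1/\delta),\qquad \nu_t=A(n+\log t),\qquad \gamma=A'nM^2.
\]

Start from $\cK_0=\mathcal Z$ and $\cA_0=\{1,\dots,N\}$. At date $t$, use the objective
\begin{align*}
Q_t(z)&=\gamma\KL(z,z^0)+\|w\|^2-\sum_{j<t}\ell_j(w),\\
\ell_j(w)&=\tfrac54(\hat\mu_j-w^\top Y_j)^2+2(u_j-w)^\top w+\tfrac18\|u_j-w\|^2,
\end{align*}
and carry out four steps.

\begin{itemize}
\item Step 1. Before seeing $Y_t$, let $z_t=(u_t,p_t)$ minimize $Q_t$ over $\cK_{t-1}$.
\item Step 2. Compute $e_t=\Res(Y_t,\nu_t)$. Let $\tilde z_t=(\tilde u_t,\tilde p_t)$ minimize $Q_t$ over $\cK_{t-1}\cap\cH(e_t,16\nu_t)$, and report $\hat\mu_t=\tilde u_t^\top Y_t$.
\item Step 3. Let $\cA_t=\{i\in\cA_{t-1}:\sum_{j\le t}e_{ij}^2\le\nu_t(1+t/N)\}$. Let $\Pi_t$ be the orthogonal projection onto the vectors in $\ker\Lambda^\top$ supported on $\cA_t$. Compute
\[
G_t=\Pi_t\Big(\sum_{j\le t}Y_jY_j^\top\Big)\Pi_t,\qquad D_t=(G_t-\tfrac54tI)_+,\qquad U_t=\Res(D_t^{1/2},\nu_t).
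\]
\item Step 4. Set $\cK_t=\cK_{t-1}\cap\cH(e_t,\nu_t)\cap\cH(U_t,\nu_t)\cap\{z:p_i=0\text{ for }i\notin\cA_t\}$.
\end{itemize}
If a feasible set is empty, use $z^0$ in that and all later minimizations.

The function $\ell_j$ is the account \eqref{eq:id} with some slack added. Step 1 chooses weights in advance so that \eqref{eq:id} applies, and Step 2 revises them only after an unusually large residual. Steps 3 and 4 discard candidates contradicted by the data, including those that rely on many donors with small but aligned spillovers. Both minimizations are convex programs (Lemma~\ref{lem:curv}) of size polynomial in $N$ and $t$, and we assume they are solved exactly. The robust regressions take polynomial time for fixed $r$. Subtracting past squared errors from a penalty is an idea from $H^\infty$ filtering \citep{hassibi}, and Bregman projections onto constraint sets are standard in online learning \citep{herbster}.

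\begin{theorem}\label{thm:main}
There are constants $A,A',C$, depending only on $\kappa$ and $K$, such that the following hold under Assumptions~\ref{as:err}--\ref{as:maj}.

(i) With probability at least $1-\delta$, simultaneously for all finite $T\le H$,
\[
\Reg_T\le C\left\{\frac{s+\log(1/\delta)}{N}+\rho\right\}.
\]

(ii) Suppose also that $\E\{\exp(x\varepsilon_{0t})\mid Y_1,\dots,Y_t,\varepsilon_{01},\dots,\varepsilon_{0,t-1}\}\le\exp(K^2x^2/2)$ for all $x$ and $t$. Then with probability at least $1-2\delta$, simultaneously for all finite $T\le H$,
\[
\sum_{t\le T}(\hat\beta_{0t}-\beta_{0t})^2\le\sum_{t\le T}(\beta^*_{0t}-\beta_{0t})^2+C\left\{\frac sN+\log(1/\delta)+\rho\right\}.
\]
\end{theorem}

The procedure uses $k,\kappa,K,\rho$ and $\delta$, but not the actual number $s$ of affected donors or the date at which the analysis ends. It need not identify $\cC$, which is why no lower bound on the spillovers is required. When $\rho=0$, the oracle's expected loss per date is at least $\|\lambda_0\|^2/N$, so the remainder in (i) is negligible once $T\|\lambda_0\|^2\gg s+\log(1/\delta)$. When $\rho=O(H/T_0)$, the remainder is bounded for $H=O(T_0)$.

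Part (i) also applies with a donor's $(\lambda_j,m_{jt})$ in place of $(\lambda_0,m_{0t})$, and so gives the counterfactual path needed for its interference effects. Finite-range serial dependence can be handled by splitting the dates. If the valid errors are $q$-dependent in time and independent of the factors, approximation errors and affected outcomes, run the procedure separately on each residue class modulo $q+1$, at level $\delta/(q+1)$, and add the bounds in (i).

\section{Limits on attainable regret}\label{sec:lower}

By the \emph{Gaussian model} we mean the case of nonrandom factors and effects, $m_{it}=0$, and independent $\mathcal N(0,1)$ errors for all donors. The estimators below may be any functions of the donor outcomes on all $T$ dates.

\begin{theorem}\label{thm:lower}
Let the loadings satisfy Assumption~\ref{as:maj}, with $\lambda_0\ne0$ and $1\le s\le k$.

(i) There are $c,C>0$, depending only on $\kappa$ and $\|\lambda_0\|$, such that if $s\ge CN^{1/2}$, then for some $T\le N$ every estimator has $P\{\Reg_T\ge c(s/N)^2\}\ge1/4$ in some Gaussian model with at most $s$ affected donors.

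(ii) For every measurable $g$, there are $c_g>0$ and a Gaussian model with at most one affected donor in which $\hat\mu_t=g(Y_t)$ has $\E\Reg_T\ge c_gT$ for all $T$.

(iii) Enlarge the Gaussian model by allowing the outcomes of at most $s$ affected donors to depend on the current errors of the valid donors. Then for every $T$ and every estimator, the supremum of $\E\Reg_T$ is at least $\|\lambda_0\|^2sT/(4N^2)$.
\end{theorem}

Fix $\kappa$, $\|\lambda_0\|$, $\delta<1/4$ and $s/N>0$, with $N$ large. Theorem~\ref{thm:main}(i) and Theorem~\ref{thm:lower}(i) then show that the best regret bound holding at all horizons in the Gaussian model is of exact order one. Part (ii) covers the date-by-date use of any fixed robust regression. Part (iii) shows that the timing in Assumption~\ref{as:err} matters: reaction to past errors permits bounded regret, while reaction to current errors does not.

\section{Discussion}\label{sec:disc}

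With known loadings and variances, independent valid errors and a well-conditioned majority, ignorance of the valid donors has a bounded total cost along the counterfactual path. The result has several limits. The same donors must be valid throughout, whereas the dynamic results of \citet{he} let the valid set vary and allow mixing errors. We bound squared error along the path and do not provide confidence intervals. For a vanishing affected fraction, a gap remains between the upper bound $s/N$ and the lower bound $(s/N)^2$. Finally, the constants are not optimized, and we have not studied numerical performance.

\appendix
\section*{Supplementary Material}

In Sections~\ref{sec:rr} and \ref{sec:pf1}, $c$ and $C$ are positive constants that depend only on $\kappa$ and $K$, and not on $A$ or $A'$. We first choose $A\ge3$ large and then $A'$ large. For a matrix or vector $R$, $R^\cB$ denotes $R$ with the rows in $\cC$ set to zero. Note that $\|\Lambda\|\le N^{1/2}$.

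\section{A lemma for robust regression and its proof}\label{sec:rr}

We define $\Res(Z,\nu)$ by combining spectral filtering \citep{dk} with least trimmed squares \citep{rousseeuw}. Start with $q_i=1$ for all $i$ and repeat the following, breaking ties by a fixed rule.
\begin{enumerate}
\item Regress $Z$ on $\Lambda$ by least squares with weights $q$, obtaining $\hat F$. Put $S=\diag(q)^{1/2}(Z-\Lambda\hat F)$. If $\|S\|^2\le\kappa\nu/8$, return $Z-\Lambda\hat F$.
\item Otherwise let $v$ be a leading unit right singular vector of $S$. Let $\hat g$ minimize the sum of the $N-k$ smallest squared coordinates of $Zv-\Lambda g$. Put $a_i=(Zv-\Lambda\hat g)_i^2$, and replace $q_i$ by $q_i(1-a_i/\max_{j:q_j>0}a_j)$.
\end{enumerate}
Each update sets a new weight to zero, so there are at most $N$ updates. For fixed $r$ the trimmed fit takes polynomial time, because the ordering of squared residuals is constant on the cells of an arrangement of $O(N^2)$ hyperplanes in $\mathbb R^r$.

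\begin{lemma}\label{lem:rr}
Under Assumption~\ref{as:maj}, suppose $Z=\Lambda F+R$ with $\|R_\cC\|^2\le\kappa^2\nu/144$. Then $\hat R=\Res(Z,\nu)$ satisfies
\[
\max_i\|\hat R_i-R_i\|\le\tfrac12(\nu/N)^{1/2},\qquad\|\hat R-R^\cB\|\le\nu^{1/2}.
\]
In particular, $z^*\in\cH(\hat R,\nu)$.
\end{lemma}

\begin{proof}
Put $\tau=\kappa\nu^{1/2}/12$. In any update, the trimmed criterion at $g=Fv$ is at most $\tau^2$, so it is at most $\tau^2$ at $\hat g$. The retained rows include at least $N-2k$ valid donors. Restricting to these gives $(\kappa N)^{1/2}\|\hat g-Fv\|\le2\tau$. Hence
\[
\sum_{i\in\cC}a_i\le(\tau+2\tau\kappa^{-1/2})^2\le9\tau^2/\kappa=\kappa\nu/16.
\]
Since $\hat Fv$ is a weighted least squares fit of $Zv$, we also have $\sum_iq_ia_i\ge\|Sv\|^2>\kappa\nu/8$. Thus each update removes no more weight from $\cC$ than from $\cB$, and $\sum_{i\in\cC}q_i\ge N-2k$ throughout.

The vector $(q_i\mathbf 1(i\in\cC))_i$ is therefore a convex combination of indicators of sets of size at least $N-2k$. It follows that $\sum_{i\in\cC}q_i\lambda_i\lambda_i^\top\succeq\kappa NI$. At termination,
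\[
(\kappa N)^{1/2}\|\hat F-F\|\le\|S\|+\tau\le(18/\kappa)^{1/2}\tau+\tau\le6\tau\kappa^{-1/2},
\]
so $\|\hat F-F\|\le\frac12(\nu/N)^{1/2}$. Both bounds follow from $\hat R-R=\Lambda(F-\hat F)$ and $\|R_\cC\|\le\tau$. The second gives $\|\hat R_\cC\|^2\le\nu$, and hence the last assertion.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

Write $R_{it}=Y_{it}-\lambda_i^\top f_t$, let $R_{\cdot t}$ be the vector of these residuals over donors, and put $n_t=n+\log t$, so that $\nu_t=An_t$.

\subsection{The oracle is never discarded}

\begin{lemma}\label{lem:good}
If $A$ is large enough, there is an event $\Omega$ of probability at least $1-\delta/2$ on which $\|e_t-R_{\cdot t}^\cB\|\le\nu_t^{1/2}$ and $z^*\in\cK_t$ for all finite $t\le H$.
\end{lemma}

\begin{proof}
\emph{Concentration.} Fix $t$ and put $a=t+n_t$. Let $\cE$ and $m$ be the $|\cC|\times t$ matrices of errors and approximation errors of the valid donors. For $i\in\cB$, define the $\cG_j$-measurable variables
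\[
\bar R_{ij}=R_{ij}\,\mathbf 1\Big\{\sum_{l\le j}R_{il}^2\le3\nu_j(1+j/N)\Big\}.
\]
Let $\bar R=(\bar R_{ij})_{i\in\cB,j\le t}$ and $V=\bar R\bar R^\top$; terms involving these are absent if $s=0$. Considering the last $j\le t$ at which the indicator equals one shows that $V_{ii}\le3\nu_t(1+t/N)\le3\nu_ta/N$. By Hadamard's inequality and $n_t\ge N$,
\begin{equation}\label{eq:det}
\log\det(I+V/a)\le N\log(1+3An_t/N)\le Cn_t\log A.
\end{equation}

Each of the following bounds fails with probability at most $\delta/(12t^2)$:
\begin{gather}
\sum_{i\in\cC}R_{it}^2\le Cn_t,\qquad\|\cE\cE^\top-tI\|\le C(n_ta)^{1/2},\label{eq:c1}\\
\|(aI+V)^{-1/2}\bar R\cE^\top\|^2\le Cn_t\log A.\label{eq:c2}
\end{gather}
The first follows from Bernstein's inequality and $\|m\|^2\le\rho N\le n_t$. For the second, apply Bernstein's inequality to $\|\cE^\top v\|^2$ for $v$ in a $1/4$-net of the unit sphere, of size at most $9^N$ \citep[Chapters 2 and 4]{vershynin}. This bounds the deviation from $t\diag(\sigma_i^2)$, and Assumption~\ref{as:first} gives $t\max_i|\sigma_i^2-1|\le(t\rho N)^{1/2}$.

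For \eqref{eq:c2} we use Theorem 1 of \citet{abbasi}. It states that if the vectors $x_j$ are predictable and the adapted scalars $\eta_j$ are conditionally $K$-sub-Gaussian, then with probability at least $1-\delta'$, for $V=\sum_{j\le t}x_jx_j^\top$,
\[
\Big\|(aI+V)^{-1/2}\sum_{j\le t}\eta_jx_j\Big\|^2\le K^2\{\log\det(I+V/a)+2\log(1/\delta')\}.
\]
Take $x_j$ to be the columns of $\bar R$ and $\eta=\cE^\top v$. A union bound over $v$ in a $1/2$-net of size at most $5^N$, together with \eqref{eq:det}, proves \eqref{eq:c2}.

Let $\Omega$ be the event that all three bounds hold at every date. Its probability is at least $1-\delta/2$. The rest of the proof is on $\Omega$.

\emph{Single dates and screening.} For large $A$, \eqref{eq:c1} allows us to apply Lemma~\ref{lem:rr} to every $Y_j$. This gives the asserted bound on $e_j$, as well as $z^*\in\cH(e_j,\nu_j)$ and $|e_{ij}-R_{ij}|\le\frac12(\nu_j/N)^{1/2}$.

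Let $R=(R_{ij})_{i\le N,j\le t}$. By \eqref{eq:c1}, $\|\cE\|^2\le Ca$, and therefore
\[
\|R_\cC\|^2=\|m+\cE\|^2\le Ca\le\nu_t(1+t/N)/4
\]
for large $A$. The triangle inequality now has two consequences. Every valid donor passes the screen at every date, so $\cC\subset\cA_t$. Also, each $i\in\cA_t\cap\cB$ has $\sum_{l\le j}R_{il}^2\le\frac94\nu_j(1+j/N)$ for all $j\le t$, so its rows in $R$ and $\bar R$ agree.

\emph{The excess spectrum.} Let $x$ be a unit vector in $\ker\Lambda^\top$ supported on $\cC$. It lies in the range of $\Pi_t$. For any $y$ in that range, we have $y^\top G_ty=\|R^\top y\|^2$ and
\[
y^\top(G_t-tI)x=y_\cC^\top(\cE\cE^\top-tI)x_\cC+y_\cC^\top m\cE^\top x_\cC+y_\cB^\top\bar R\cE^\top x_\cC+(R^\top y)^\top m^\top x_\cC.
\]
The first two terms are at most $C(n_ta)^{1/2}\|y\|$ in absolute value, and the last is at most $(n_t\,y^\top G_ty)^{1/2}$. For the third, use \eqref{eq:c2} and
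\[
y_\cB^\top Vy_\cB=\|R^\top y-R_\cC^\top y_\cC\|^2\le2y^\top G_ty+Ca\|y\|^2.
\]
Together these give $\{y^\top(G_t-tI)x\}^2\le Cn_t(\log A)\,y^\top(G_t+aI)y$. The range of $\Pi_t$ is invariant under $G_t$, so we may take $y=(G_t+aI)^{-1}(G_t-tI)x$. This yields
\[
x^\top(G_t-tI)^2(G_t+aI)^{-1}x\le Cn_t\log A.
\]
Every scalar $g\ge0$ satisfies
\[
(g-5t/4)_+\le n_t+75(g-t)^2/(g+a).
\]
Indeed, this is immediate unless $g>\max(n_t,5t/4)$, in which case $g-t\ge g/5$ and $g+a\le3g$. Consequently $x^\top D_tx\le Cn_t\log A\le\kappa^2\nu_t/144$ for large $A$.

Since $x$ was arbitrary, the least squares residual of $(D_t^{1/2})_\cC$ on $\Lambda_\cC$ has squared operator norm at most $\kappa^2\nu_t/144$. Lemma~\ref{lem:rr} gives $z^*\in\cH(U_t,\nu_t)$. Thus $z^*$ satisfies every constraint in Step 4.
\end{proof}

\subsection{Curvature of the objective}

The objective $Q_t$ is a multiple of the entropy plus a quadratic polynomial. For $z=(w,p)$, $\bar z=(\bar w,\bar p)$ and $x=w-\bar w$, its Bregman divergence is
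\[
\Gamma_t(z,\bar z)=\gamma\KL(z,\bar z)+\{1+\tfrac{15}8(t-1)\}\|x\|^2-\tfrac54\sum_{j<t}(x^\top Y_j)^2.
\]
Put $W_t(z,\bar z)=\gamma\KL(z,\bar z)+t\|x\|^2/4$. The next lemma holds for any data.

\begin{lemma}\label{lem:curv}
If $A'$ is large enough, the following hold for $z,\bar z\in\cK_{t-1}$.
\begin{enumerate}
\item[(a)] $\Gamma_t(z,\bar z)\ge W_t(z,\bar z)/2$. In particular, $Q_t$ is strictly convex on $\cK_{t-1}$.
\item[(b)] If also $z,\bar z\in\cH(e_t,16\nu_t)$, then $\frac54(x^\top Y_t)^2\le\Gamma_t(z,\bar z)/2$.
\item[(c)] If $\bar z$ minimizes $Q_t$ on a convex subset of $\cK_{t-1}$ containing $z$, then $Q_t(z)\ge Q_t(\bar z)+\Gamma_t(z,\bar z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for any matrix $S$ and any $z,\bar z\in\cH(S,\nu)$,
\begin{equation}\label{eq:local}
\|S^\top x\|^2\le\nu\psi,\qquad\psi=\min\{4M^2\KL(z,\bar z),\,N\|x\|^2\}.
\end{equation}
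The second bound holds because $x$ is supported on rows of squared norm at most $\nu$. For the first, recall that $w_i=M(z_i^+-z_i^-)$ and $p_i=z_i^++z_i^-$. For a unit vector $v$, Cauchy--Schwarz gives, with $0/0=0$,
\[
(x^\top Sv)^2\le M^2\sum_{i,\pm}\frac{(z_i^\pm-\bar z_i^\pm)^2}{z_i^\pm+\bar z_i^\pm}\ \sum_i(p_i+\bar p_i)(Sv)_i^2.
\]
The last sum is at most $2\nu$. The preceding one is at most $2\KL(z,\bar z)$, by Taylor's formula for $y\log y$. This proves \eqref{eq:local}.

Next we claim that
\begin{equation}\label{eq:psi}
100\,\nu_t\psi\le W_t(z,\bar z)\quad\text{for every }t.
\end{equation}
If $t\ge400N\nu_t$, use the second term in the minimum. Otherwise $t\le400An(n+t^{1/2})$, which implies $t^{1/2}\le420An$. Then $\nu_t/n$ is bounded by a constant depending only on $A$. For large $A'$ we have $\gamma\ge400M^2\nu_t$, and the first term in the minimum gives \eqref{eq:psi}.

Part (a) is immediate for $t=1$. For $t>1$, $x$ lies in the range of $\Pi_{t-1}$, and $\Lambda^\top x=0$ gives $D_{t-1}^{1/2}x=U_{t-1}^\top x$. By \eqref{eq:local},
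\[
\sum_{j<t}(x^\top Y_j)^2\le\tfrac54(t-1)\|x\|^2+\|U_{t-1}^\top x\|^2\le\tfrac54(t-1)\|x\|^2+\nu_t\psi.
\]
Since $\frac{15}8-\frac{25}{16}\ge\frac14$, we obtain $\Gamma_t\ge W_t-\frac54\nu_t\psi\ge W_t/2$.

For (b), $x^\top Y_t=x^\top e_t$, so $\frac54(x^\top Y_t)^2\le20\nu_t\psi\le W_t/5\le\Gamma_t/2$.

For (c), the one-sided derivative of $Q_t$ at $\bar z$ in the direction $z-\bar z$ is nonnegative. It would be $-\infty$ if $\bar z_i^\pm=0<z_i^\pm$ for some coordinate, so this does not occur. The derivative is then finite and equals $Q_t(z)-Q_t(\bar z)-\Gamma_t(z,\bar z)$.
\end{proof}

\subsection{A bound on the oracle's account}

Define the seminorm
\[
|y|_t=\max\Big\{\Big(\sum_ip_{it}y_i^2\Big)^{1/2},\ \max_{i:p_{it}>0}|y_i|\Big\}\le\|y\|.
\]
Then $z_t\in\cH(y,\nu)$ exactly when $|y|_t^2\le\nu$. Call date $t$ \emph{quiet} if $|R_{\cdot t}^\cB|_t\le3\nu_t^{1/2}$, and \emph{loud} otherwise. This classification is $\cG_t$-measurable, because it does not involve the current errors of the valid donors. Let $J_T$ be the number of loud dates up to $T$.

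\begin{lemma}\label{lem:acc}
On $\Omega$, $\tilde z_t=z_t$ at every quiet date $t\le H$, and for all finite $T\le H$,
\[
\sum_{t\le T}\ell_t(w^*)+\gamma J_T/4\le3s\gamma.
\]
\end{lemma}

\begin{proof}
All feasible sets contain $z^*$ by Lemma~\ref{lem:good}. At a quiet date that lemma gives $|e_t|_t\le4\nu_t^{1/2}$, so $z_t$ is feasible in Step 2. Strict convexity implies $\tilde z_t=z_t$.

\emph{The potential.} Define
\[
\Phi_t(z)=\gamma\KL(z,z^0)-\sum_{j\le t}\ell_j(w),\qquad\phi_t=\min_{\cK_t}\Phi_t,
\]
so that $\phi_0=0$. Expanding $\ell_t$ gives
\[
\Phi_t(z)=Q_t(z)-\|u_t\|^2+\tfrac78\|w-u_t\|^2-\tfrac54\{(w-\tilde u_t)^\top Y_t\}^2.
\]
Every $z\in\cK_t$ is feasible in both Steps 1 and 2. Average the two inequalities supplied by Lemma~\ref{lem:curv}(c) and use $Q_t(\tilde z_t)\ge Q_t(z_t)$ to get
\[
Q_t(z)\ge Q_t(z_t)+\tfrac12\Gamma_t(z,z_t)+\tfrac12\Gamma_t(z,\tilde z_t).
\]
We have $Q_t(z_t)-\|u_t\|^2=\Phi_{t-1}(z_t)\ge\phi_{t-1}$. Parts (a) and (b) of Lemma~\ref{lem:curv} therefore yield
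\begin{equation}\label{eq:pot}
\phi_t\ge\phi_{t-1}+\frac\gamma4\min_{z\in\cK_t}\KL(z,z_t).
\end{equation}

\emph{Loud dates.} At a loud date, $|e_t|_t>2\nu_t^{1/2}$. Suppose first that some $i$ has $p_{it}>0$ and $e_{it}^2>\nu_t$. This donor belongs to $\cB$, and Step 4 forces $p_i=0$ from then on. There are thus at most $s$ such dates.

At any other loud date, $a_i=e_{it}^2/\nu_t$ satisfies $a_i\le1$ on the support of $p_t$, and $\sum_ip_{it}a_i>4$. Every $z\in\cK_t$ has $\sum_ip_ia_i\le1$. Fenchel's inequality $y\log(y/\bar y)-y+\bar y\ge-ay+\bar y(1-e^{-a})$, together with $1-e^{-a}\ge a/2$ on $[0,1]$, gives
\[
\KL(z,z_t)\ge-\sum_ip_ia_i+\tfrac12\sum_ip_{it}a_i\ge1.
\]
Summing \eqref{eq:pot}, we conclude that $\Phi_T(z^*)\ge\phi_T\ge\gamma(J_T-s)/4$.

\emph{The penalty at the oracle.} It remains to show that $\KL(z^*,z^0)\le2s$. The vector $w^0$ is the projection of $w^*$ onto the column space of $\Lambda$. The vector $\Lambda(\Lambda_\cC^\top\Lambda_\cC)^{-1}\lambda_0$ lies in that space and differs from $w^*$ only on $\cB$, by at most $M/2$ in each coordinate. Hence $\|w^*-w^0\|^2\le sM^2/4$.

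Each $i\in\cB$ contributes exactly $1$ to $\KL(z^*,z^0)$. For valid donors, use $y\log(y/\bar y)-y+\bar y\le(y-\bar y)^2/\bar y$ and $(z^0)_i^\pm\ge1/4$. Their total contribution is at most $2\|w^*-w^0\|^2/M^2\le s/2$.
\end{proof}

\subsection{From the account to realized regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $L=NM^2=4/(\kappa^2N)$ and
\[
d_t=\hat\mu_t-\mu_t^*,\quad x_t=u_t-w^*,\quad\xi_t=\sum_{i\in\cC}w_i^*\varepsilon_{it},\quad b_t=\sum_{i\in\cC}w_i^*m_{it}-m_{0t}.
\]
Then $\mu_t^*-\mu_t=\xi_t+b_t$, $\|w^*\|^2\le L/4$ and $\|x_t\|^2\le9L/4$. Assumption~\ref{as:first} gives $\sum_{t\le T}b_t^2\le C\rho$. The regret at date $t$ is $d_t^2+2d_t\xi_t+2d_tb_t$, and $2d_tb_t\le d_t^2/12+12b_t^2$. Hence
\begin{equation}\label{eq:dec}
\Reg_T+\frac1{12}\sum_{t\le T}d_t^2\le\sum_{t\le T}\ell_t(w^*)+\sum_{t\le T}X_t+C\rho,
\end{equation}
where $X_t=2d_t\xi_t-d_t^2/12-2x_t^\top w^*-\|x_t\|^2/8$.

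We compare $X_t$ with a variable $X_t'$ defined on the whole sample space. Write $\E_t$ for expectation given $\cG_t$. At a loud date, set $X_t'=12\xi_t^2-C_1L$, with $C_1$ chosen below. Then
\[
X_t\le12\xi_t^2+2L=X_t'+(C_1+2)L.
\]
At a quiet date, write $x_t^\top Y_t=h_t+g_t$, where $g_t=\sum_{i\in\cC}x_{it}\varepsilon_{it}$ and $h_t$ is $\cG_t$-measurable. With $\alpha=1/(32K^2)$, set
\[
X_t'=2h_t\xi_t+2\{g_t\xi_t-\E_t(g_t\xi_t)\}+\alpha(g_t^2-\E_tg_t^2)-\tfrac\alpha2h_t^2-\tfrac1{16}\|x_t\|^2.
\]
On $\Omega$, Lemma~\ref{lem:acc} gives $d_t=h_t+g_t$ at such a date, so $d_t^2/12\ge\alpha d_t^2\ge\alpha h_t^2/2-\alpha g_t^2$. Moreover, $\alpha\E_tg_t^2\le\|x_t\|^2/32$, and
\[
2\E_t(g_t\xi_t)-2x_t^\top w^*=2\sum_{i\in\cC}(\sigma_i^2-1)x_{it}w_i^*\le\|x_t\|^2/32+\omega,
\]
where $\omega=8L\max_{i\in\cC}(\sigma_i^2-1)^2$. Thus $X_t\le X_t'+\omega$ at quiet dates on $\Omega$. Assumption~\ref{as:first} gives $T\omega\le C\rho$.

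Let $\eta=c/L$. Given $\cG_t$, the variables $\xi_t$ and $g_t$ are sub-Gaussian with parameters $K\|w^*\|$ and $K\|x_t\|$. The centered products in $X_t'$ are therefore sub-exponential, with norm at most $CL^{1/2}\|x_t\|\le CL$. For small $c$, H\"older's inequality gives, at a quiet date,
\[
\log\E_te^{\eta X_t'}\le C\eta^2L(h_t^2+\|x_t\|^2)-\eta\big(\tfrac\alpha2h_t^2+\tfrac1{16}\|x_t\|^2\big)\le0.
\]
At a loud date, $\log\E_t\exp(12\eta\xi_t^2)\le C_1\eta L$ for small $c$ and a suitable $C_1$ depending only on $K$.

Because the type of each date is $\cG_t$-measurable, $\exp(\eta\sum_{t\le T}X_t')$ is a nonnegative supermartingale for $(\cG_{T+1})$. By Ville's maximal inequality, with probability at least $1-\delta/2$ we have $\sum_{t\le T}X_t'\le CL\log(2/\delta)$ for all $T$. Intersect this event with $\Omega$ and use Lemma~\ref{lem:acc} in \eqref{eq:dec}:
\[
\Reg_T+\frac1{12}\sum_{t\le T}d_t^2\le3s\gamma+\{(C_1+2)L-\gamma/4\}J_T+CL\log(2/\delta)+C\rho.
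\]
Since $\gamma\ge A'L$, the coefficient of $J_T$ is nonpositive when $A'\ge4(C_1+2)$. Also $s\gamma=4A'sn/(\kappa N)^2$ and $s\le N$. With $A$ and $A'$ now fixed, there is a constant $C_2$ depending only on $\kappa$ and $K$ such that, with probability at least $1-\delta$, for all finite $T\le H$,
\begin{equation}\label{eq:final}
\Reg_T+\frac1{12}\sum_{t\le T}d_t^2\le C_2\left\{\frac{s+\log(1/\delta)}N+\rho\right\}.
\end{equation}
This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The difference between the two cumulative losses is $\Reg_T-2\sum_{t\le T}d_t\varepsilon_{0t}$, and $d_t$ is a function of $Y_1,\dots,Y_t$. With $\eta=1/(24K^2)$, the process $\exp\{\eta\sum_{t\le T}(-2d_t\varepsilon_{0t}-d_t^2/12)\}$ is a supermartingale. Hence, with probability at least $1-\delta$, for all $T$,
\[
-2\sum_{t\le T}d_t\varepsilon_{0t}\le\frac1{12}\sum_{t\le T}d_t^2+24K^2\log(1/\delta).
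\]
Combining this with \eqref{eq:final} proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

In all three parts, the oracle's expected loss per date is $\|w^*\|^2=\lambda_0^\top(\Lambda_\cC^\top\Lambda_\cC)^{-1}\lambda_0\le1/(\kappa N)$.

\begin{proof}[Proof of (i)]
We use the second moment method. Put
\[
\pi=\frac s{2N},\qquad b=\frac{\kappa\|\lambda_0\|^2}{32000},\qquad T=\lceil200b^2\pi^2N\rceil,\qquad h^2=\frac{b\pi^2}T.
\]
Take $C$ large enough that $s\ge40$ and $200b^2\pi^2N\ge1$. Then $T\le400b^2\pi^2N\le N$.

Under $P_0$, all factors and effects are zero. To define a mixture $P_1$, draw independent symmetric $\theta_t\in\{-h,h\}$ and set $f_t=\theta_t\lambda_0/\|\lambda_0\|$. Independently, place each donor in $\cB$ with probability $\pi$. With $c_i=\lambda_i^\top\lambda_0/\|\lambda_0\|\in[-1,1]$, set $\beta_{it}=-c_i\theta_t/\pi$ for $i\in\cB$. The mean of $Y_{it}$ is then $c_i\zeta_i\theta_t$, where $\zeta_i=1-\mathbf 1(i\in\cB)/\pi$ has mean zero, variance at most $1/\pi$, and $|\zeta_i|\le1/\pi$.

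Let primes denote independent copies and put $y=\theta^\top\theta'$. Then $|y|\le\pi^2$, and $y$ is sub-Gaussian with variance proxy $Th^4$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
\begin{align*}
1+\chi^2(P_1\,\|\,P_0)&=\E\exp\Big(y\sum_ic_i^2\zeta_i\zeta_i'\Big)\le\E\exp(Ny^2/\pi^2)\\
&\le(1-2NTh^4/\pi^2)^{-1/2}\le0.99^{-1/2}.
\end{align*}
The total variation distance is therefore at most $0.05$.

The target path is zero under $P_0$ and has squared norm $b\pi^2\|\lambda_0\|^2$ under $P_1$. Consider the event that the estimated path has at least half this norm. Either it has probability at least $0.475$ under $P_0$, or its complement has probability at least $0.475$ under $P_1$. In each case the corresponding event forces a loss of at least $b\pi^2\|\lambda_0\|^2/4$.

By Chebyshev's inequality, $P_1(|\cB|>s)\le2/s\le0.05$. Given any configuration with $|\cB|\le s$, Markov's inequality shows that with probability at least $0.9$ the oracle's loss is at most $10T/(\kappa N)\le b\pi^2\|\lambda_0\|^2/8$. Thus under $P_0$ or $P_1$, with probability greater than $1/4$, both $|\cB|\le s$ and $\Reg_T\ge b\pi^2\|\lambda_0\|^2/8$. Averaging over the mixture yields a nonrandom configuration with the required property.
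\end{proof}

\begin{proof}[Proof of (ii)]
It suffices to find one date's configuration with positive expected regret and repeat it. Put $v=\|w^0\|^2$. Without interference, the Gaussian model contains the family $Y\sim\mathcal N(\theta w^0/v,I)$, $\theta\in\mathbb R$. The target is $\theta$, and the oracle $S=w^{0\top}Y\sim\mathcal N(\theta,v)$ is sufficient.

If $g$ has risk greater than $v$ for some $\theta$, we are done. Otherwise $\{g(Y)+S\}/2$ has risk at most $v-\E_\theta\{g(Y)-S\}^2/4$ for all $\theta$, and so does its conditional expectation given $S$. A scalar normal observation is admissible for its mean \citep{blyth}, so $g(y)=w^{0\top}y$ for almost every $y$. Now give an effect $\beta$ to one donor with $w_i^0\ne0$. The risk of $g$ is $v+(\beta w_i^0)^2$, which exceeds $1/(\kappa N)$ for large $\beta$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $\cB$ index the $s$ largest values of $|w_i^0|$, and let $w^*$ be the oracle weights for its complement $\cC$. Since $w^*$ vanishes on $\cB$,
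\[
\|w^*\|^2-\|w^0\|^2=\|w^*-w^0\|^2\ge(s/N)\|w^0\|^2\ge s\|\lambda_0\|^2/N^2.
\]
Generate data with no interference and independent factors $f_t\sim\mathcal N(0,\tau^2I)$. Put $\bar f_t=\E(f_t\mid Y_{\cC,t})$ and $f_t'=2\bar f_t-f_t$. The conditional law of $f_t$ is symmetric about $\bar f_t$, so $(f_t',Y_{\cC,t})$ has the same law as $(f_t,Y_{\cC,t})$.

The same data therefore have two explanations in the enlarged model. In the first, the factors are $f_t$ and all donors are valid. In the second, the factors are $f_t'$, the donors in $\cC$ have independent standard normal errors that are independent of these factors, and the donors in $\cB$ are affected.

For any $\hat\mu_t$, the average of its squared errors under the two explanations is at least $\{\lambda_0^\top(f_t-\bar f_t)\}^2$. The expectation of this quantity is
\[
\lambda_0^\top(\Lambda_\cC^\top\Lambda_\cC+\tau^{-2}I)^{-1}\lambda_0\longrightarrow\|w^*\|^2\qquad(\tau\to\infty).
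\]
The average of the two oracle risks is $(\|w^*\|^2+\|w^0\|^2)/2$. For large $\tau$, one explanation thus has expected regret at least $T(\|w^*\|^2-\|w^0\|^2)/4$. Conditioning on its factors proves the claim.
\end{proof}

\end{document}
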